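# Leave-One-Out Model Averaging for Generalized Linear Models with High-Dimensional Fragmentary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fragmentary data offer a choice between large models fitted to few subjects and small models fitted to many. Yuan, Wu and Fang (2022) average the corresponding generalized linear models. They prove asymptotic optimality when the dimension $p$ and the number of patterns $K$ are fixed and the approximation error is of larger order than $n_1^{1/2}$, where $n_1$ is the number of complete cases. We choose the weights by leaving out one complete case at a time, and prove optimality for the prediction loss in excess of that of the best linear predictor. The dimension may be a small constant multiple of $n_1$, $K$ may exceed $n_1$, the missingness may be nonignorable, and the candidate models may be correct. The oracle loss only has to be of larger order than $\min\{K,n_1^{1/2}\log^{3/2}(Kn_1)\}$. No weight choice can improve this threshold when $K\le n_1^{1/2}$, and for larger $K$ at most the logarithmic factor can be removed. We also give an example in which these weights are optimal while the original criterion fails for every value of its tuning parameter.

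## 1. Introduction

Studies that draw on several data sources seldom observe all of them on the same subjects. In the Alzheimer's disease data analysed by Yuan, Wu and Fang (2022), hereafter YWF, four sources produce eight patterns of availability, and just 409 of 1170 subjects are complete. A model that uses every source must discard about two thirds of the sample. A smaller model keeps more subjects but may be biased. Averaging the fitted models is a natural compromise, and its theory should say how well the data can locate the best compromise.

The usual guarantee for frequentist model averaging is asymptotic optimality: the loss at the selected weights, divided by the smallest loss over all weights, tends to one (Hansen, 2007; Hansen and Racine, 2012). Results covering generalized linear models include Zhang et al. (2016), Ando and Li (2017), Zhang and Liu (2023) and Yuan, Fang and Li (2024). These optimality theorems are driven by misspecification. For instance, the high-dimensional theorem of Wan et al. (2025) requires the approximation error, summed over $n$ subjects, to dominate $\{ns\log(pK)\}^{1/2}$, where $s$ is the largest number of nonzero coefficients in a candidate model. Yu et al. (2026) give finite-sample bounds for averages of sparse penalized fits.

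Smaller remainders are known for simpler candidates. For deterministic candidates, the cost of learning convex weights is of order $K$ when $K\le n^{1/2}$ (Tsybakov, 2003; Rigollet, 2012). Following Bellec (2018), Peng (2026) obtains the minimax rate for affine estimators under a fixed design, with in-sample squared loss. Logistic fits are not affine and are outside that theory. When the dimension is comparable with the sample size, Chen et al. (2026) study averages of regression fits, and Rahnama Rad et al. (2020) bound the error of leave-one-out cross-validation for a single regularized fit.

For incomplete covariates, Liu and Zheng (2020) average generalized linear models under missingness completely at random. Fang et al. (2019) use cross-validation on the complete cases for linear models with fragmentary data, and Yuan, Fang and Ni (2022) introduce a Mallows criterion with effective model sizes. YWF treat generalized linear models through a penalized likelihood criterion. Their theorem assumes that $p$ and $K$ are fixed and that the approximation error $\xi_n$ satisfies $\xi_n/n_1^{1/2}\to\infty$. They leave open the case of diverging $p$ and $K$, the choice of the penalty level $\lambda_n$, and responses outside an exponential family.

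Under such strong misspecification, the complete-case fit is itself asymptotically optimal (Proposition 4.1). To measure what averaging gains, we remove the error that all linear predictors share and study the excess loss. Our results are as follows.

1. Leave-one-out weights are optimal for the excess loss once its oracle value dominates $\min\{K,n_1^{1/2}\log^{3/2}(Kn_1)\}$. The oracle uses the full-sample maximum likelihood fits. The result allows $p$ proportional to $n_1$, where these fits need not be consistent. It needs no sparsity, no model for the missingness, and no exponential family for the true response.
2. The same threshold applies to the in-sample loss of YWF if $p\log^2n_1=o(n_1)$. For fixed $K$, it is therefore enough that the oracle loss diverges.
3. The threshold is sharp for $K\le n_1^{1/2}$, and sharp up to the logarithmic factor otherwise. No choice of $\lambda_n$ allows the criterion of YWF to attain it.

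Section 2 describes the method, Section 3 states its optimality, Section 4 compares it with other weight choices, and Section 5 concludes. Proofs are in the Appendices.

## 2. The Proposed Method

We follow the notation of YWF. Subject $i$ has a response $y_i$ and is observed on the covariates in $D_i\subseteq D=\{1,\dots,p\}$. The distinct patterns are $\Delta_1=D,\Delta_2,\dots,\Delta_K$, all nonempty. Put
$$T_k=\{i:D_i=\Delta_k\},\qquad S_k=\{i:D_i\supseteq\Delta_k\},\qquad n_k=|S_k|,\qquad p_k=|\Delta_k|.$$
The set $S_1$ of complete cases is contained in every $S_k$. Let $\Pi_k$ be the $p\times p$ diagonal projection on the coordinates in $\Delta_k$. The covariate vector $x_i\in\mathbb R^p$ has zeros in the unobserved positions, which no fit uses. The $n_1\times p$ design matrix of the complete cases is $\mathrm X$.

We condition on the patterns. The subjects are independent, and those in the same $T_k$ are identically distributed. No relation is imposed between the laws in different patterns. This covers a random sample whose missingness depends on the response or on unobserved covariates.

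The working model is the exponential family
$$f(y\mid\theta)=\exp[\{y\theta-b(\theta)\}/\phi+c(y,\phi)],\tag{1}$$
with known $\phi$. Write $\ell_i(\beta)=b(x_i^T\beta)-y_ix_i^T\beta$. The $k$th candidate estimator $\hat\beta_k$ minimizes $\sum_{i\in S_k}\ell_i(\beta)$ over $\beta\in\Pi_k\mathbb R^p$. For $w$ in the simplex $\mathcal H_n=\{w\in[0,1]^K:\sum_kw_k=1\}$, let $\hat\beta(w)=\sum_kw_k\hat\beta_k$.

YWF select a minimizer $\hat w$ over $\mathcal H_n$ of
$$\mathcal G(w)=2\phi^{-1}\sum_{i\in S_1}\ell_i\{\hat\beta(w)\}+\lambda_n\sum_{k=1}^Kw_kp_k.$$
For $i\in S_1$, let $\mu_i=E(y_i\mid x_i)$ and $\epsilon_i=y_i-\mu_i$. When the complete cases follow (1) with canonical parameters $\theta_{0i}=\theta(x_i)$, the loss of YWF is $\mathrm{KL}(w)=\mathrm{KL}\{\hat\beta(w)\}$, where
$$\mathrm{KL}(\beta)=2\phi^{-1}\sum_{i\in S_1}\{b(x_i^T\beta)-b(\theta_{0i})-\mu_i(x_i^T\beta-\theta_{0i})\}.$$
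Since the first model contains all the others, their approximation error, given the covariates, is $\xi_n=\min_\beta\mathrm{KL}(\beta)$.

Our target is the loss on a new complete case, indexed by $0$. Let $\beta^*$ minimize $E\ell_0(\beta)$ and put $L(\beta)=E\ell_0(\beta)-E\ell_0(\beta^*)$. On the same scale as $\mathrm{KL}$, the excess loss and its oracle value are
$$\mathrm{EL}(w)=2\phi^{-1}n_1L\{\hat\beta(w)\},\qquad \mathrm{EL}_{\min}=\inf_{w\in\mathcal H_n}\mathrm{EL}(w).$$
Both are random, because the oracle may adapt to the realized fits.

For $i\in S_1$, let $\hat\beta_k^{\{i\}}$ be the $k$th estimator computed from $S_k\setminus\{i\}$, and let $\hat\beta^{\{i\}}(w)=\sum_kw_k\hat\beta_k^{\{i\}}$. We choose
$$\tilde w\in\operatorname*{argmin}_{w\in\mathcal H_n}\ \sum_{i\in S_1}\ell_i\{\hat\beta^{\{i\}}(w)\}\tag{2}$$
and predict with $\hat\beta(\tilde w)$. This is a convex program with no tuning parameter.

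**Remark 1.** Leave-one-out weights go back to Hansen and Racine (2012) and, for generalized linear models, Ando and Li (2017). Validation on the complete cases is due to Fang et al. (2019), who refit the candidates on those cases alone. In (2) each fit keeps its incomplete subjects, so the criterion sees the variance reduction that they provide.

**Remark 2.** The out-of-sample Kullback–Leibler loss is $\mathrm{EL}(w)$ plus a nonnegative term that does not involve $w$. Optimality for $\mathrm{EL}$ therefore implies optimality for that loss. To predict for an incomplete pattern in a random sample, one deletes the covariates outside that pattern and conditions on the reduced patterns. This gives a problem of the same form.

## 3. Asymptotic Optimality

Limits are taken as $n_1\to\infty$. The patterns, sample sizes and laws may all vary with $n_1$. Let $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ be the sub-Gaussian and sub-exponential norms. We impose the following conditions, with a fixed constant $M\ge1$.

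**(C1)** The function $b$ is three times differentiable on $\mathbb R$, with $0<b''\le M$ and $|b'''|\le M$.

**(C2)** For every $i$ and every unit vector $v$ supported on $D_i$, we have $\|y_i\|_{\psi_2}\le M$, $\|v^Tx_i\|_{\psi_2}\le M$ and $E(v^Tx_i)^2\ge1/M$.

**(C3)** For every $k$, $\sum_{i\in S_k}E\ell_i$ has a minimizer $\beta_k^*$ over $\Pi_k\mathbb R^p$, and $\|\beta_k^*\|\le M$. In particular, $\beta_1^*=\beta^*$.

**(C4)** For $i\in S_1$, the conditional $\psi_2$ norm of $\epsilon_i$ given $x_i$ is at most $M$, and $E(\epsilon_i^2x_ix_i^T)\succeq I/M$.

**(C5)** $\log K=o(n_1^{1/3})$ and $p\le\kappa n_1$, where $\kappa>0$ is a sufficiently small constant depending only on $b$ and $M$.

Define
$$\nu_n=\min\{K,\ n_1^{1/2}\log^{3/2}(Kn_1)\}.$$

**Theorem 3.1.** *Under (C1)–(C5), all the fits in Section 2 exist and are unique with probability tending to one, and*
$$\mathrm{EL}(\tilde w)=\mathrm{EL}_{\min}+O_p\left\{n_1^{-1/13}\,\mathrm{EL}_{\min}+(\nu_n\,\mathrm{EL}_{\min})^{1/2}+\nu_n\right\}.\tag{3}$$
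*In particular, if $\mathrm{EL}_{\min}/\nu_n\to_p\infty$, then*
$$\frac{\mathrm{EL}(\tilde w)}{\inf_{w\in\mathcal H_n}\mathrm{EL}(w)}\to_p1.\tag{4}$$

The oracle loss includes estimation error, so it can diverge when every model is correct. Its divergence can often be read from the table of pattern counts. Put
$$v_n=\min_{w\in\mathcal H_n}\sum_{j=1}^p\Big(\sum_{k:\,j\in\Delta_k}\frac{n_1w_k}{n_k}\Big)^2\ \ge\ \frac1K\min_k\frac{p_kn_1^2}{n_k^2}.$$

**Corollary 3.2.** *Assume (C1)–(C5).*

*(i) If $v_n/K\to\infty$, then (4) holds.*

*(ii) Suppose that the complete cases follow (1), that $p\log^2n_1=o(n_1)$, and that $\inf_w\mathrm{KL}(w)/\nu_n\to_p\infty$. Then*
$$\frac{\mathrm{KL}(\tilde w)}{\inf_{w\in\mathcal H_n}\mathrm{KL}(w)}\to_p1.$$

For example, let $K$ be fixed, let the complete cases be a nonvanishing fraction of the sample, and let $\min_kp_k\to\infty$. Part (i) then gives optimality for every sequence of laws satisfying the regularity conditions. For fixed $K$, part (ii) reduces the requirement $\xi_n/n_1^{1/2}\to\infty$ of YWF to $\xi_n\to\infty$, and it can apply even when $\xi_n=0$.

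Condition (C1) covers logistic and Gaussian regression, but not Poisson regression. Conditions (C2) and (C3) resemble those of Wan et al. (2025), without their sparsity requirement. Condition (C4) says that the response has nondegenerate noise. Under (1), it follows from (C1) and (C2), after enlarging $M$, if $\theta(x_i)$ is bounded in probability. No convergence rate is assumed for the candidate estimators, and the ratios $n_k/n_1$ may be arbitrarily large.

The main step of the proof is a lower bound on the realized loss of every average (Lemma A.2). All candidates share the noise of the complete cases. To first order they respond to it through positive semidefinite matrices, so this noise cannot cancel under nonnegative weights. The resulting lower bound absorbs both the nonlinear terms of the fits and the fluctuations of (2). This is why $p$ does not appear in (3).

## 4. Comparison with Other Weight Choices

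The comparisons in this section are analytical, and we report no numerical study. We first identify what the theorem of YWF measures. Let $w^{\rm cc}=(1,0,\dots,0)^T$ be the weight vector of the complete-case fit. The next result treats the covariates as fixed and allows any family (1).

**Proposition 4.1.** *Suppose that the candidate fits exist, and that the Hessian of $\mathrm{KL}(\beta)$ is at least $cn_1I$, for some $c>0$, on a ball of fixed radius around its minimizer. Suppose also that $\|\mathrm X^T\epsilon\|^2=O_p(n_1p)$, $\lambda_n\ge0$ and $(1+\lambda_n)p=o(n_1)$. Then, for any $K$,*
$$\mathrm{KL}(\hat w)=\xi_n+O_p\{(1+\lambda_n)p\},\qquad \mathrm{KL}(w^{\rm cc})=\xi_n+O_p(p).$$

Thus $\hat w$ is optimal whenever $\xi_n$ dominates $(1+\lambda_n)p$, which includes the regime of YWF. In that regime, however, it is equally optimal to discard every incomplete subject. Outside it, their criterion can lose an unbounded factor.

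**Theorem 4.2.** *Let the family (1) satisfy (C1), and let $p\to\infty$ with $p\log^2n_1=o(n_1)$. Take $K=3$, $\Delta_2=D\setminus\{1\}$ and $\Delta_3=D\setminus\{2\}$, with*
$$n_3=n_1+1,\qquad n_2/n_1\to\infty,\qquad (n_2/n_1)^2=o(p).$$
*In every pattern, let the covariates be independent standard normal and let the response follow $f(\cdot\mid0)$ independently of them. Then, for every choice of $\lambda_n\ge0$, even a data-dependent one,*
$$\frac{\mathrm{EL}(\hat w)}{\mathrm{EL}_{\min}}\to_p\infty,\qquad\frac{\mathrm{EL}(\tilde w)}{\mathrm{EL}_{\min}}\to_p1.$$
*Both statements also hold with $\mathrm{KL}$ in place of $\mathrm{EL}$.*

The penalty cannot separate two models of equal dimension, however different their sample sizes are. The likelihood term then favours the fit that relies most heavily on the complete cases.

Our last result applies to all weight choices.

**Theorem 4.3.** *Let the family (1) satisfy (C1), and fix $a>0$. Let $K\ge3$ and $J=\min(K-2,\lfloor n_1^{1/2}\rfloor)$. Suppose that $J=o(p)$, $p=o(n_1)$, $K\le2^{p/3}$ and $\log K=o(n_1^{1/3})$. Then there are $K$ patterns, sample sizes with $n_1$ complete cases, and finite sets $\mathcal P_n$ of laws satisfying (C2)–(C4) with a common $M$, such that the following hold.*

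*(i) $\mathrm{EL}_{\min}=\{a+o_p(1)\}J$, uniformly over $\mathcal P_n$.*

*(ii) For every data-dependent $\check w\in\mathcal H_n$,*
$$\liminf\ \max_{P\in\mathcal P_n}P\{\mathrm{EL}(\check w)\ge(a+c)J\}\ge1/8,$$
*where $c>0$ depends only on $b$ and $\phi$.*

Here $J$ has the order of $\min(K,n_1^{1/2})$. When $K\le n_1^{1/2}$, the condition $\mathrm{EL}_{\min}/\nu_n\to_p\infty$ therefore cannot be replaced by a fixed lower bound on this ratio, however large that bound is and whichever method selects the weights.

## 5. Concluding Remarks

Leave-one-out weights attain the best trade-off between omitted covariates and lost subjects as soon as the oracle excess loss dominates $\nu_n$. This holds for diverging $p$ and $K$, without a model for the missingness or the response, and without a tuning parameter.

Several questions remain. First, we have not determined how large $\kappa$ can be, and our main theorem excludes families with unbounded $b''$. Second, a logarithmic gap separates Theorems 3.1 and 4.3 when $K>n_1^{1/2}$. Third, our sharpness claim concerns the threshold for optimality and not every term of (3). The exponent $1/13$ is a convenient choice. We do not know whether the first two remainder terms can be removed, as they can for affine estimators (Peng, 2026).

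## Appendix A. Proofs for Section 3

The positive constants $c$ and $C$ depend only on $b$, $\phi$ and $M$, and in particular not on $\kappa$. We take $n_1$ large. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Put
$$t=\log(Kn_1),\qquad q_k=(p_k+t)/n_k,\qquad\delta=(K/n_1)^{1/2},\qquad\bar\delta=(\nu_n/n_1)^{1/2},\qquad\eta=n_1^{-1/13}.$$
By (C5), $t=o(n_1^{1/3})$ and $q_k\le2\kappa$.

The abbreviation w.h.p. means outside an event of probability $O(n_1^{-4})$. Such statements come from tail bounds with $u=10t$ and a union bound over $O\{(Kn_1)^2\}$ events. All $O_p$ and $o_p$ terms are uniform in $w$.

### A.1. Concentration inequalities

We use three known results, each for $u\ge1$.

**(F1)** Let $Z_1,\dots,Z_m$ be independent. Let $a$ range over a set of diameter at most $C$ in a $d$-dimensional Euclidean space. Suppose that $\|f_a(Z_i)\|_{\psi_1}\le A$ and $\|f_a(Z_i)-f_{a'}(Z_i)\|_{\psi_1}\le A\|a-a'\|$. With probability at least $1-e^{-u}$,
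$$\sup_a\Big|\sum_i\{f_a(Z_i)-Ef_a(Z_i)\}\Big|\le CA\big[\{m(d+u)\}^{1/2}+d+u\big].$$
This is Bernstein's inequality combined with chaining (Dirksen, 2015, Theorem 3.5).

**(F2)** Let the $Z_i$ also be identically distributed, and let $T\subset\mathbb R^p$ have Gaussian width $\omega(T)$. Suppose that $\|f_a(Z_i)\|_{\psi_2}\le Cr$ and $\|f_a(Z_i)-f_{a'}(Z_i)\|_{\psi_2}\le C\|a-a'\|$ on $T$. With probability at least $1-e^{-u}$,
$$\sup_{a\in T}\Big|m^{-1}\sum_if_a(Z_i)^2-Ef_a(Z_1)^2\Big|\le C(r\vartheta+\vartheta^2),\qquad\vartheta=\frac{\omega(T)+ru^{1/2}}{m^{1/2}}.$$
This is Theorem 5.5 of Dirksen (2015) combined with the majorizing measure theorem (Talagrand, 2014).

**(F3)** Let $\epsilon$ have independent centred coordinates with $\psi_2$ norms at most $M$, and let $G$ be a fixed matrix. With probability at least $1-2e^{-u}$,
$$|\epsilon^TG\epsilon-E\epsilon^TG\epsilon|\le C(u^{1/2}\|G\|_F+u\|G\|).$$
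This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

For a fixed $B\subseteq S_1$, let $\mathrm X_B$ consist of the corresponding rows of $\mathrm X$. Applying (F1) to $(v^Tx_i)^2$ gives, with probability at least $1-e^{-u}$,
$$\|\mathrm X_B\Pi_k\|^2\le C(|B|+p_k+u).\tag{A.1}$$

### A.2. The candidate fits

Let $\mathbb B=\{\beta:\|\beta\|\le M+1\}$. For $B\subseteq S_1$, let $\hat\beta_k^B$ be the minimizer of smallest norm of $\sum_{i\in S_k\setminus B}\ell_i$ over $\Pi_k\mathbb B$. It is always defined, and it is independent of the subjects in $B$. We work with these constrained fits, writing $\hat\beta_k=\hat\beta_k^\emptyset$ and $\hat\beta^B(w)=\sum_kw_k\hat\beta_k^B$. Part (iii) below justifies this.

Define
$$z_{ik}=\{y_i-b'(x_i^T\beta_k^*)\}\Pi_kx_i,\qquad g_k=\frac1{n_k}\sum_{i\in S_k}z_{ik},\qquad H_k=\frac1{n_k}\sum_{i\in S_k}E\{b''(x_i^T\beta_k^*)\Pi_kx_ix_i^T\Pi_k\}.$$
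Then $Eg_k=0$ and $\|v^Tz_{ik}\|_{\psi_1}\le C\|v\|$. Let $A_k$ be the Moore–Penrose inverse of $H_k$, and define $\rho_k$ by
$$\hat\beta_k=\beta_k^*+A_kg_k+\rho_k.$$

**Lemma A.1.** *There is a constant $c_0>0$ for which the following hold.*

*(i) We have $c\Pi_k\preceq A_k\preceq C\Pi_k$, and $c\|\beta-\beta^*\|^2\le L(\beta)\le C\|\beta-\beta^*\|^2$ on $\mathbb B$. With probability at least $1-e^{-cn_k}$, every sum $\sum_{i\in S_k\setminus B}\ell_i$ with $|B|\le c_0n_1$ is $cn_k$-strongly convex on $\Pi_k\mathbb B$.*

*(ii) Fix $B\subset B'\subseteq S_1$ with $|B'|=m\le c_0n_1$. On the event in (i), outside a set of probability $2e^{-u}$,*
$$\|\hat\beta_k^B-\hat\beta_k^{B'}\|\le C\{(m+u)(m+p_k+u)\}^{1/2}/n_k.$$
*If $m\le2$, then $E\|\hat\beta_k^B-\hat\beta_k^{B'}\|^2\le Cp_k/n_k^2$.*

*(iii) W.h.p., for all $k$,*
$$\|\hat\beta_k-\beta_k^*\|\le C\|g_k\|\le Cq_k^{1/2},\qquad\|\rho_k\|\le Cq_k,$$
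*and $\hat\beta_k$ and all $\hat\beta_k^{\{i\}}$ are the unique unconstrained fits.*

*Proof.* (i) For $\beta\in\Pi_k\mathbb B$ and a unit vector $v\in\Pi_k\mathbb R^p$, let
$$f_{\beta,v}(x)=b''(x^T\beta)\min\{(x^Tv)^2,1\}.$$
For $i\in S_k$, (C2) and the Paley–Zygmund inequality give $P(|x_i^Tv|\ge c)\ge2c$. Also $P(|x_i^T\beta|>C)\le c$ for large $C$. Since $b''$ is positive and continuous, $Ef_{\beta,v}(x_i)$ is bounded below by a positive constant. Together with $b''\le M$, this proves the deterministic claims.

The functions $f_{\beta,v}$ satisfy (F1) with $d=2p_k$. Take $u$ to be a small multiple of $n_k$. If $\kappa$ is small, then $\sum_{i\in S_k}f_{\beta,v}(x_i)\ge cn_k$ uniformly in $(\beta,v)$. Removing $B$ costs at most $M|B|$, which proves the last claim for small $c_0$.

(ii) Write $\beta=\hat\beta_k^B$, $\beta'=\hat\beta_k^{B'}$, $F=\sum_{i\in S_k\setminus B'}\ell_i$ and $f=\sum_{i\in B'\setminus B}\ell_i$. Strong convexity, the two first-order optimality inequalities, and convexity of $f$ give in turn
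$$cn_k\|\beta-\beta'\|^2\le\langle\nabla F(\beta)-\nabla F(\beta'),\beta-\beta'\rangle\le\langle\nabla f(\beta),\beta'-\beta\rangle\le\langle\nabla f(\beta'),\beta'-\beta\rangle.$$
Hence
$$cn_k\|\beta-\beta'\|\le\|\mathrm X_{B'}\Pi_k\|\Big[\sum_{i\in B'}\{y_i-b'(x_i^T\beta')\}^2\Big]^{1/2}.$$
Given $\beta'$, the residuals in this sum are independent and sub-Gaussian. The sum is therefore at most $C(m+u)$ with probability at least $1-e^{-u}$. Now apply (A.1). The moment bound follows by integrating the tail, since the fits are bounded and $e^{-cn_k}\le C/n_k^2$.

(iii) By (F1), $\|g_k\|\le Cq_k^{1/2}$ w.h.p. Strong convexity gives $\|\hat\beta_k-\beta_k^*\|\le C\|g_k\|$, which is at most $1/2$ for small $\kappa$. By (ii), $\|\hat\beta_k^{\{i\}}-\hat\beta_k\|\le C(t/n_1)^{1/2}=o(1)$. All these fits are thus interior points, and they are the unique unconstrained minimizers.

The score equation reads $g_k=\Psi(\hat\beta_k)$, where
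$$\Psi(\beta)=n_k^{-1}\sum_{i\in S_k}\{b'(x_i^T\beta)-b'(x_i^T\beta_k^*)\}\Pi_kx_i.$$
Let $r=Cq_k^{1/2}$. Apply (F1) to the summands of $v^T\Psi(\beta_k^*+ra)$, where $a$ and $v$ range over the unit ball of $\Pi_k\mathbb R^p$. As $b'$ is Lipschitz, we may take $A=Cr$. It follows that $\|\Psi-E\Psi\|\le Cq_k$ uniformly on the ball of radius $r$ around $\beta_k^*$. On the same ball, $|b'''|\le M$ gives $\|E\Psi(\beta)-H_k(\beta-\beta_k^*)\|\le Cr^2$. Multiplying the score equation by $A_k$ proves the bound on $\rho_k$. ∎

### A.3. A lower bound for the loss of every average

Put
$$\Lambda(w)=\sum_k\frac{w_k}{n_k}\Pi_k,\qquad V(w)=n_1^{1/2}\|\Lambda(w)\|_F,\qquad s(w)=\operatorname{tr}\Lambda(w),\qquad d(w)=\|\hat\beta(w)-\beta^*\|.$$
Nonnegativity of the weights, the inequality $\operatorname{tr}\Lambda\le p^{1/2}\|\Lambda\|_F$ and the bound $t/n_1\le C\delta$ give
$$n_1\sum_k\frac{w_k^2p_k}{n_k^2}\le V(w)^2,\qquad s(w)\le\kappa^{1/2}V(w),\qquad\sum_kw_kq_k\le\kappa^{1/2}V(w)+C\delta.\tag{A.2}$$
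For affine estimators, Bellec (2018) controls a Frobenius norm by a realized distance. The next lemma does this for nonlinear fits, uniformly over the simplex.

**Lemma A.2.** *We have $V(w)\le Cd(w)+O_p(\delta)$.*

*Proof.* Condition on $\mathrm X$ and on the incomplete subjects. Let $\sigma_i^2=E(\epsilon_i^2\mid x_i)$. By (F1) and (C4), we may assume that $\|\mathrm X\|^2\le Cn_1$ and $\sum_{i\in S_1}\sigma_i^2x_ix_i^T\succeq cn_1I$.

By the definition of $\rho_k$,
$$\hat\beta_k-\beta^*=a_k+n_k^{-1}A_k\mathrm X^T\epsilon+\rho_k,$$
where $a_k$ is fixed under the conditioning. Let $Q$ project on the orthogonal complement of $a_1,\dots,a_K$. Put $A(w)=\sum_kw_kA_k/n_k$ and $\Phi(A)=n_1^{-1/2}\|A\mathrm X^T\epsilon\|$. Then, w.h.p.,
$$d(w)\ge n_1^{1/2}\Phi\{QA(w)\}-C\sum_kw_kq_k.\tag{A.3}$$

For a fixed $A$, apply (F3) to $G=\mathrm XA^TA\mathrm X^T/n_1$. The mean of the quadratic form lies between $c\|A\|_F^2$ and $C\|A\|_F^2$, and $\|G\|_F\le C\|A\|\|A\|_F$. With probability at least $1-2e^{-u}$, therefore,
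$$c\|A\|_F-Cu^{1/2}\|A\|\le\Phi(A)\le C\|A\|_F+Cu^{1/2}\|A\|.\tag{A.4}$$

We make this uniform on $\mathcal A=\operatorname{span}(QA_1,\dots,QA_K)$. Let $K'=K+u$, and give $\mathcal A$ the norm $N(A)=\|A\|_F+K'^{1/2}\|A\|$. For $\gamma\le1/2$, its unit sphere has a $\gamma$-net of at most $(3/\gamma)^K$ points. With probability at least $1-2e^{-u}$, (A.4) holds at every net point with $K'\log(3/\gamma)$ in place of $u$.

Taking $\gamma=1/2$ shows that the seminorm $\Phi$ satisfies $\Phi\le CN$ on all of $\mathcal A$. For a second, smaller $\gamma$, put $C_\gamma=C\{\log(3/\gamma)\}^{1/2}$. Each net point $A'$ satisfies $\Phi(A')\ge c-C_\gamma K'^{1/2}\|A'\|$. Hence, whenever $N(A)=1$,
$$\Phi(A)\ge c-C_\gamma K'^{1/2}\|A\|-(C_\gamma+C)\gamma.$$
Fix $\gamma$ so that the last term is at most $c/2$. By homogeneity, with probability at least $1-4e^{-u}$,
$$\Phi(A)\ge c\|A\|_F-C(K+u)^{1/2}\|A\|\qquad\text{for all }A\in\mathcal A.$$

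Now $\|A(w)\|\le C/n_1$, and $\|QA(w)\|_F\ge\|A(w)\|_F-K^{1/2}\|A(w)\|$ because $I-Q$ has rank at most $K$. Moreover $A(w)\succeq c\Lambda(w)$. Comparing diagonal entries gives $\|A(w)\|_F\ge c\|\Lambda(w)\|_F$. Substituting in (A.3) and using (A.2), we obtain
$$d(w)\ge(c-C\kappa^{1/2})V(w)-C\{(K+u)/n_1\}^{1/2}.$$
The lemma follows when $\kappa$ is small. ∎

### A.4. The two parts of the criterion

For $i\in S_1$, write $z_i=z_{i1}$, so that $Ez_i=0$. Let
$$h_i(\beta)=\{b(x_i^T\beta)-b(x_i^T\beta^*)-b'(x_i^T\beta^*)x_i^T(\beta-\beta^*)\}^{1/2}.$$
Then $\ell_i(\beta)-\ell_i(\beta^*)=h_i(\beta)^2-z_i^T(\beta-\beta^*)$ and $L(\beta)=Eh_i(\beta)^2$. Consequently $\tilde w$ minimizes $\hat L(w)-U(w)$, where
$$\hat L(w)=\frac1{n_1}\sum_{i\in S_1}h_i\{\hat\beta^{\{i\}}(w)\}^2,\qquad U(w)=\frac1{n_1}\sum_{i\in S_1}z_i^T\{\hat\beta^{\{i\}}(w)-\beta^*\}.$$
We abbreviate $L\{\hat\beta(w)\}$ to $L(w)$.

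The proof of the next lemma uses a second-moment stability argument in the manner of Bousquet and Elisseeff (2002). For large $K$ it uses the dyadic decomposition of Feldman and Vondrák (2019) and Bousquet et al. (2020).

**Lemma A.3.** *We have $|U(w)|\le O_p(\bar\delta)\{L(w)^{1/2}+\bar\delta\}$.*

*Proof.* **Case 1: $\nu_n=K$.** Here $K\le n_1$ and $\bar\delta=\delta$. Put
$$\zeta_k=n_k^{-1}A_k\sum_{i\in S_1}(z_{ik}-Ez_{ik}),\qquad\bar\beta_k=\beta_k^*+A_kg_k-\zeta_k.$$
The vector $\bar\beta_k$ depends only on the incomplete subjects, and $\hat\beta_k=\bar\beta_k+\zeta_k+\rho_k$. With $\bar\beta(w)=\sum_kw_k\bar\beta_k$,
$$U(w)=g_1^T\{\bar\beta(w)-\beta^*\}+\sum_kw_kW_k,\qquad W_k=\frac1{n_1}\sum_{i\in S_1}z_i^T(\hat\beta_k^{\{i\}}-\bar\beta_k).$$

Let $P$ project on the span of the vectors $\bar\beta_k-\beta^*$. It has rank at most $K$ and is independent of the complete cases. By (F1) and a union bound over $k$, both $\|Pg_1\|$ and $\max_k\|P\zeta_k\|$ are $O_p(\delta)$. By (A.2) and Lemma A.2,
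$$\|\bar\beta(w)-\beta^*\|=\|P\{\bar\beta(w)-\beta^*\}\|\le d(w)+\max_k\|P\zeta_k\|+C\sum_kw_kq_k\le Cd(w)+O_p(\delta).$$
The first term of $U(w)$ is thus at most $O_p(\delta)\{d(w)+\delta\}$ in absolute value.

We next bound $EW_k^2$. We have $E\|\zeta_k\|^2\le Cn_1p_k/n_k^2$. Since $E\|\rho_k\|^4\le C$, Lemma A.1(iii) gives $E\|\rho_k\|^2\le Cq_k^2+Cn_1^{-2}$. Using also Lemma A.1(ii), $p_k\le n_1$ and $t^2\le n_1$, we get
$$E\{z_i^T(\hat\beta_k^{\{i\}}-\bar\beta_k)\}^2\le CE\|\hat\beta_k^{\{i\}}-\bar\beta_k\|^2\le C(n_1p_k/n_k^2+1/n_1).$$

For $i\ne j$, add and subtract $\hat\beta_k^{\{i,j\}}$ in the $i$th and $j$th summands of $W_k$, and expand their product. Three of the four terms have mean zero, as is seen by integrating first over subject $i$ or subject $j$. The remaining term is
$$E\big\{z_i^T(\hat\beta_k^{\{i\}}-\hat\beta_k^{\{i,j\}})\ z_j^T(\hat\beta_k^{\{j\}}-\hat\beta_k^{\{i,j\}})\big\}.$$
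In each factor the score is independent of the vector that it multiplies. By the Cauchy–Schwarz inequality and Lemma A.1(ii), the expectation is at most $Cp_k/n_k^2$.

It follows that $EW_k^2\le C\tau_k^2$, where $\tau_k^2=p_k/n_k^2+n_1^{-2}$. By (A.2),
$$\Big|\sum_kw_kW_k\Big|\le\Big(\sum_k\frac{W_k^2}{\tau_k^2}\Big)^{1/2}\Big(\sum_kw_k^2\tau_k^2\Big)^{1/2}\le O_p(\delta)\{V(w)+n_1^{-1/2}\}.$$
Lemma A.2 and the inequality $d(w)\le CL(w)^{1/2}$ complete this case.

**Case 2: $\nu_n=n_1^{1/2}t^{3/2}$.** Partition $S_1$ into a bounded number of initial blocks, each of size at most $c_0n_1$. Bisect the blocks repeatedly, as evenly as possible, until only singletons remain. For an initial block $B$, let $v_{kB}=\hat\beta_k^B-\beta^*$. For any other block $B$, with parent $B^+$, let $v_{kB}=\hat\beta_k^B-\hat\beta_k^{B^+}$. Telescoping gives
$$n_1U(w)=\sum_kw_k\sum_B\sum_{i\in B}z_i^Tv_{kB}.$$

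The vector $v_{kB}$ is independent of the subjects in $B$. By Bernstein's inequality, w.h.p. every inner sum is at most $C\{t(|B|+t)\}^{1/2}\|v_{kB}\|$ in absolute value. For initial blocks, $\|v_{kB}\|\le C$. For the others, $|B^+|\le3|B|$, and Lemma A.1(ii) gives $\|v_{kB}\|\le C\{(|B|+t)/n_1\}^{1/2}$.

There are at most $2n_1$ blocks, with total size at most $Cn_1\log n_1$. Hence
$$n_1|U(w)|\le C(n_1t)^{1/2}+C(t/n_1)^{1/2}\sum_B(|B|+t)\le Cn_1^{1/2}t^{3/2}.$$
That is, $|U(w)|\le C\bar\delta^2$. ∎

**Lemma A.4.** *We have $|\hat L(w)^{1/2}-L(w)^{1/2}|\le C\eta L(w)^{1/2}+O_p(\bar\delta)$.*

*Proof.* A nonnegative function $\varphi$ on $\mathbb R$ with $\varphi''\le M$ satisfies $\varphi'^2\le2M\varphi$. Therefore
$$|h_i(\beta)-h_i(\beta')|\le C|x_i^T(\beta-\beta')|,\qquad|L(\beta)^{1/2}-L(\beta')^{1/2}|\le C\|\beta-\beta'\|.\tag{A.5}$$

**Step 1: a uniform law on one block.** Fix $B\subseteq S_1$, and let $T\subseteq\mathbb B$ be independent of the subjects in $B$. Write $L_B(\beta)=|B|^{-1}\sum_{i\in B}h_i(\beta)^2$. We claim two bounds, each holding w.h.p. for all $\beta\in T$.

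If $T-\beta^*$ lies in a subspace of dimension $d$, and $d+t\le|B|$, then
$$|L_B(\beta)^{1/2}-L(\beta)^{1/2}|\le C\{(d+t)/|B|\}^{1/2}L(\beta)^{1/2}+Cn_1^{-1/2}.\tag{A.6}$$
If $T$ is the convex hull of $K$ points, then
$$|L_B(\beta)^{1/2}-L(\beta)^{1/2}|\le C(t/|B|)^{1/2}.\tag{A.7}$$

To prove them, apply (F2) to $T_r=\{\beta\in T:\|\beta-\beta^*\|\le r\}$ for the $O(\log n_1)$ radii $r=2^jn_1^{-1/2}\le C$, $j\ge0$. The Gaussian width of $T_r$ is at most $rd^{1/2}$ in the first case and $Ct^{1/2}$ in the second. So $|L_B-L|\le C(r\vartheta+\vartheta^2)$ on $T_r$, with $\vartheta=r\{(d+t)/|B|\}^{1/2}$ or $\vartheta=(t/|B|)^{1/2}$ respectively.

Given $\beta$, use the smallest radius for which $\beta\in T_r$. If $j\ge1$, then $L(\beta)^{1/2}\ge cr$, and the two square roots differ by at most $C\vartheta$. If $j=0$, both square roots are at most $C(r+\vartheta)$. This proves (A.6) and (A.7).

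**Step 2: comparison with fits that omit a block.** Let $t\le m=o(n_1)$, and partition $S_1$ into blocks with sizes between $m$ and $2m$. By Lemma A.1(ii), w.h.p., for all $k$, all blocks $B$ and all $i\in B$,
$$\|\hat\beta_k-\hat\beta_k^B\|+|x_i^T(\hat\beta_k^{\{i\}}-\hat\beta_k^B)|\le C\{tm(m+p_k)\}^{1/2}/n_k.$$
For the second term we used that $x_i$ is independent of both fits. By the Cauchy–Schwarz inequality, the $w$-average of the right side is at most $C\Gamma(w)$, where
$$\Gamma(w)=t^{1/2}m/n_1+\{tm\,s(w)/n_1\}^{1/2}.$$

By (A.5), the root mean square of $h_i\{\hat\beta^{\{i\}}(w)\}$ over $i\in B$ is within $C\Gamma(w)$ of $L_B\{\hat\beta^B(w)\}^{1/2}$. Likewise, $L\{\hat\beta^B(w)\}^{1/2}$ is within $C\Gamma(w)$ of $L(w)^{1/2}$. Since $\hat L(w)$ is a weighted average of the block mean squares,
$$|\hat L(w)^{1/2}-L(w)^{1/2}|\le C\Gamma(w)+\max_B\big|L_B\{\hat\beta^B(w)\}^{1/2}-L\{\hat\beta^B(w)\}^{1/2}\big|.\tag{A.8}$$
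Step 1 applies to the last term, with $T$ the convex hull of $\hat\beta_1^B,\dots,\hat\beta_K^B$.

**Step 3: choice of the block size.** If $\nu_n=n_1^{1/2}t^{3/2}$, take $m=\lceil n_1^{1/2}\rceil$. By (A.7) and $s(w)\le1$, the right side of (A.8) is at most $Ct^{1/2}n_1^{-1/4}\le C\bar\delta$.

If $\nu_n=K$, then $t\le2\log n_1$ and $K\le n_1^{1/2}t^{3/2}$. Take $m=\lceil Kt/\eta^2\rceil$, which is $o(n_1)$. Then
$$\Gamma(w)\le\eta s(w)+\frac{2tm}{\eta n_1},\qquad\frac{tm}{\eta n_1}\le2\delta K^{1/2}t^2n_1^{-7/26}=o(\delta),$$
because $7/26>1/4$. By (A.2) and Lemma A.2, $\Gamma(w)\le C\eta L(w)^{1/2}+O_p(\delta)$. Finally, $(K+t)/m\le2\eta^2$, so (A.6) bounds the last term of (A.8) by $C\eta\{L(w)^{1/2}+\Gamma(w)\}+Cn_1^{-1/2}$. ∎

### A.5. Proof of Theorem 3.1

Existence and uniqueness of the fits follow from Lemma A.1(iii). By Lemmas A.3 and A.4, there is a random variable $Z=O_p(1)$ such that, for all $w$,
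$$|\hat L(w)-U(w)-L(w)|\le Z\{\eta L(w)+\bar\delta L(w)^{1/2}+\bar\delta^2\}.$$
Let $L_*=\min_wL(w)$ and $\tilde L=L(\tilde w)$. Since $\tilde w$ minimizes $\hat L-U$ and $L_*\le\tilde L$,
$$0\le\tilde L-L_*\le2Z(\eta\tilde L+\bar\delta\tilde L^{1/2}+\bar\delta^2).\tag{A.9}$$
With probability tending to one, $2Z\eta\le1/4$. Also $2Z\bar\delta\tilde L^{1/2}\le\tilde L/4+4Z^2\bar\delta^2$. Hence $\tilde L\le2L_*+O_p(\bar\delta^2)$. Substituting this into the right side of (A.9) and multiplying by $2n_1/\phi$ gives (3). Dividing by $\mathrm{EL}_{\min}$ gives (4). ∎

### A.6. Proof of Corollary 3.2

(i) We have $v_n=n_1\min_wV(w)^2$. Lemmas A.1(i) and A.2 give $\mathrm{EL}_{\min}^{1/2}\ge cv_n^{1/2}-O_p(K^{1/2})$. As $\nu_n\le K$, Theorem 3.1 applies.

(ii) Put $r_i=\mu_i-b'(x_i^T\beta^*)$ and $R=\sum_{i\in S_1}r_ix_i$. Then $ER=0$, and
$$\mathrm{KL}(\beta)=\mathrm{KL}(\beta^*)+2\phi^{-1}\{n_1L_{S_1}(\beta)-R^T(\beta-\beta^*)\}.\tag{A.10}$$
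The inequality $\varphi'^2\le2M\varphi$ shows that $\sum_ir_i^2\le C\,\mathrm{KL}(\beta^*)$.

Let $\tau=C\log n_1$ with $C$ large, and let $\bar r=E\min(r_i^2,\tau)$. The variable $r_i$ is sub-Gaussian, so $r_i^2\le\tau$ and $\|x_i\|^2\le p\tau$ outside an event of probability $O(n_1^{-4})$. Bounding the contribution of that event by the Cauchy–Schwarz inequality,
$$E\|R\|^2/n_1=E(r_i^2\|x_i\|^2)\le p\tau\bar r+C/n_1.$$
The variance of $\sum_i\min(r_i^2,\tau)$ is at most $n_1\tau\bar r$. Chebyshev's inequality then gives $n_1\bar r\le2\sum_ir_i^2+O_p(\tau)$. Since $p\tau^2=o(n_1)$,
$$\|R\|^2/n_1=o_p\{\mathrm{KL}(\beta^*)+1\}.$$

Let $F(w)=\mathrm{KL}(\beta^*)+\mathrm{EL}(w)$. In (A.10), bound the linear term by the Cauchy–Schwarz inequality, and apply (A.6) with $B=S_1$, $T=\mathbb B$ and $d=p$. This yields
$$|\mathrm{KL}(w)-F(w)|\le o_p(1)F(w)+O_p\{F(w)^{1/2}+1\}.$$
The hypothesis therefore implies $\inf_wF(w)/\nu_n\to_p\infty$ and $\sup_w|\mathrm{KL}(w)/F(w)-1|\to_p0$. Finally, (3) and $\mathrm{EL}_{\min}\le\inf_wF(w)$ give $F(\tilde w)/\inf_wF(w)\to_p1$. ∎

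## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 4.1

Let $\beta^\circ$ minimize $\mathrm{KL}(\beta)$, and put $r=\|\hat\beta(\hat w)-\beta^\circ\|$. We have $\mathcal G(\hat w)\le\mathcal G(w^{\rm cc})$, and $\hat\beta_1$ minimizes $\sum_{i\in S_1}\ell_i$. Hence
$$\mathrm{KL}(\hat w)-\xi_n\le2\phi^{-1}\|\mathrm X^T\epsilon\|\,r+\lambda_np.$$
By convexity and the Hessian bound, the left side is at least a constant multiple of $n_1\min(r^2,r)$. Since $(1+\lambda_n)p=o(n_1)$, we have $r\le1$ with probability tending to one, and then $n_1r^2=O_p\{(1+\lambda_n)p\}$. Substitution proves the first claim. The same argument applies to $\hat\beta_1$ with $\lambda_n=0$. ∎

### B.2. Proof of Theorem 4.2

Under (1) and (C1), $E(e^{u\epsilon_i}\mid x_i)\le e^{\phi Mu^2/2}$ for all real $u$. Conditions (C2)–(C5) therefore hold after enlarging $M$, with $\beta_k^*=0$ and $A_k=\Pi_k/b''(0)$.

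Given $\epsilon$, the vector $g_1$ is $N(0,n_1^{-2}\|\epsilon\|^2I)$. Also $q_1+q_3=o\{(p/n_1)^{1/2}\}$. By Lemma A.1(iii), $\|\hat\beta_1\|^2\ge cp/n_1$ with probability tending to one. The third model differs from the first by one covariate and one subject, so $E\|g_3-g_1\|^2\le C/n_1$. Thus
$$\|\hat\beta_3-\hat\beta_1\|=o_p\{(p/n_1)^{1/2}\}.$$

The third model has the smallest possible penalty. Whatever the value of $\lambda_n\ge0$, it follows that
$$\sum_{i\in S_1}\ell_i\{\hat\beta(\hat w)\}\le\sum_{i\in S_1}\ell_i(\hat\beta_3).$$
W.h.p., the function $\sum_{i\in S_1}\ell_i$ has zero gradient at $\hat\beta_1$ and has Hessian between $cn_1I$ and $Cn_1I$ on $\mathbb B$. So $\|\hat\beta(\hat w)-\hat\beta_1\|\le C\|\hat\beta_3-\hat\beta_1\|$, and $\mathrm{EL}(\hat w)\ge cp$ with probability tending to one.

On the other hand, w.h.p.,
$$\mathrm{EL}_{\min}\le Cn_1\|\hat\beta_2\|^2\le Cn_1\|g_2\|^2=O_p(pn_1/n_2)=o_p(p).$$
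This proves the claim about $\hat w$. All three models contain the covariates $3,\dots,p$, so $v_n\ge(p-2)(n_1/n_2)^2\to\infty$. Corollary 3.2(i) proves the claim about $\tilde w$.

In this example, w.h.p., $\mathrm{KL}(\beta)$ also lies between constant multiples of $n_1\|\beta\|^2$ on $\mathbb B$. The statements for $\mathrm{KL}$ follow from this and Corollary 3.2(ii). ∎

### B.3. Proof of Theorem 4.3

We embed a hypercube in the set of averages, as in lower bounds for convex aggregation (Tsybakov, 2003; Rigollet, 2012). Let $e_j$ be the $j$th coordinate vector of $\mathbb R^p$. In every pattern the covariates are independent standard normal.

**The construction.** For $j\le J$, take $\Delta_{j+1}=\{j\}$, with response law $f(\cdot\mid x_{ij})$. The remaining $K-1-J\ge1$ incomplete patterns are distinct nonempty subsets of $\{J+1,\dots,\lfloor p/2\rfloor\}$, with response law $f(\cdot\mid0)$. There are enough such subsets because $J=o(p)$ and $K\le2^{p/3}$.

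For $\omega\in\{0,1\}^J$, the complete cases follow $f(\cdot\mid x_i^T\beta^\omega)$, where
$$\beta^\omega=h\sum_{j\le J}\omega_je_j+\tau e_p,\qquad h=c_1n_1^{-1/2},\qquad\phi^{-1}b''(0)n_1\tau^2=aJ,$$
and $c_1\le1$ is a small constant. These $2^J$ laws form $\mathcal P_n$. Note that $\beta^*=\beta^\omega$ and $\max_\omega\|\beta^\omega\|\to0$.

Give each incomplete pattern $N$ subjects. As $N\to\infty$ with everything else fixed, $\beta_k^*$ and, in probability, $\hat\beta_k$ converge to $e_{k-1}$ for $2\le k\le J+1$, and to $0$ for $k>J+1$. Choose $N$ so large that all these vectors are within $1/n_1$ of their limits with probability at least $1-1/n_1$, under every $\omega$. Conditions (C2)–(C4) then hold with a common $M$. The estimates below are uniform in $\omega$.

**The oracle loss.** Let $\alpha=\phi^{-1}b''(0)$. Since $|b'''|\le M$, and $L(\beta)$ is comparable to $\|\beta-\beta^\omega\|^2$ on $\mathbb B$,
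$$\mathrm{EL}(w)=\{\alpha+o(1)\}\,n_1\|\hat\beta(w)-\beta^\omega\|^2\tag{B.1}$$
uniformly over the weights for which either side is $O(J)$.

Take $w_1=0$ and $w_{j+1}=h\omega_j$ for $j\le J$, and put the remaining weight on model $K$. This is feasible because $Jh\le1$. With probability tending to one, the resulting average is within $1/n_1$ of $\beta^\omega-\tau e_p$. Hence $\mathrm{EL}_{\min}\le\{a+o_p(1)\}J$.

For the reverse bound, let $G=\{j:p/2<j\le p\}$. Only the first model contains these covariates, so $\hat\beta(w)_G=w_1\hat\beta_{1,G}$. Since $\|A_1-I/b''(0)\|\to0$, Lemma A.1(iii) gives
$$\hat\beta_1=\beta^\omega+g_1/b''(0)+o_p\{(p/n_1)^{1/2}\}.$$
The $p$th coordinate of this vector is $o_p\{(p/n_1)^{1/2}\}$. The covariates in $G\setminus\{p\}$ are independent of $\epsilon$, so the corresponding coordinates of $g_1$ are conditionally Gaussian. Thus $\|\hat\beta_{1,G}\|^2\ge cp/n_1$ with probability tending to one.

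The cosine of the angle between $\hat\beta_{1,G}$ and $e_p$ is therefore $o_p(1)$. Every multiple of $\hat\beta_{1,G}$ has squared distance at least $\{1-o_p(1)\}\tau^2$ from $\tau e_p$. Hence, for all $w$,
$$\|\hat\beta(w)-\beta^\omega\|^2\ge\{1-o_p(1)\}\tau^2+\sum_{j\le J}\{\hat\beta(w)_j-h\omega_j\}^2.\tag{B.2}$$
Together with (B.1), this proves (i).

**The loss of an arbitrary rule.** The law of the incomplete subjects does not depend on $\omega$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws of the data is at most $n_1Mh^2/(2\phi)$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ then has expected Hamming error at least $J/4$ under some $\omega$. The error never exceeds $J$, so under that $\omega$ it is at least $J/8$ with probability at least $1/8$.

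Apply this to the estimator that rounds each $\hat\beta(\check w)_j/h$ to the nearer of $0$ and $1$. With probability at least $1/8$, the sum in (B.2) at $w=\check w$ is at least $h^2J/32$. By (B.1) and (B.2), statement (ii) holds with $c=\alpha c_1^2/64$. ∎
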